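# The possible shapes of the edge of reality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harper *et al.* fitted causal networks with forbidden edges to a Bell experiment and found numerically that the Pareto front of the resulting models is flat. We ask which shapes such a front can take as the quantum experiment varies, and classify them up to arbitrarily small error. For models that fit the data exactly, the trade-off between Alice's and Bob's measurement dependence can be any convex monotone curve. If at least one of the two edges carries a signal to the distant outcome, it can be any monotone curve at all. The trade-off between measurement dependence and misfit can be any convex curve with slopes in $[-1,0]$ that ends at zero. In particular, two arbitrarily weak causal influences can together explain quantum data for which either one alone must be almost maximal.

---

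Bell's theorem [2] forces every classical account of quantum correlations to contain a causal influence that one would prefer to forbid. It does not say which influence, how strong it must be, or whether one influence can be exchanged for another.

Building on Ref. [3], Harper *et al.* [1] turned these questions into a multi-objective optimization problem. They assigned a strength to each forbidden edge of a causal network and searched for the Pareto front, which they named the edge of reality. For their photonic experiment, with two settings and two outcomes per party, the front appeared linear in every network they tried.

Exact trade-offs are known in this smallest scenario [4–7]. In other work, suitable quantum correlations have been shown to defeat every incomplete relaxation of Bell's assumptions [8, 9], and violations of locality and of free choice have been shown to cost the same when cost is the fraction of affected trials [10]. None of these results tells us whether the strengths of different edges obey general laws of exchange.

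Here we pose the inverse of the problem in Ref. [1]. Given a curve, is there a quantum experiment whose front is that curve? We answer this for exact models with any two of the four edges that lead from a setting to the hidden variable or to the distant outcome. We also answer it for the trade-off between one-sided measurement dependence and misfit. In each case a few elementary conditions are necessary, and they turn out to be sufficient.

Section I defines the objectives, and Sec. II states the classification. Section III describes the experiments and their relation to earlier work. Section IV discusses what remains open. The proofs are in Appendices A–C.

## I. Causal models and their objectives

Alice and Bob choose settings $x,y$ and record outcomes $a,b$, all from finite sets. The settings are uniform and independent, so the data $F(a,b,x,y)$ are determined by the correlation $P(a,b|x,y)$. The data are *quantum* if $P$ arises from local measurements on a finite-dimensional state.

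Bell's network has the edges $x\to a$, $y\to b$, $\lambda\to a$ and $\lambda\to b$. We add edges from the list
$$x\to\lambda,\qquad y\to\lambda,\qquad x\to b,\qquad y\to a .$$
The first two describe measurement dependence and the last two describe signalling. A *model* $M$ gives each node a distribution conditioned on its parents. The hidden variable may have any finite number of values, and we write $\rho_{xy}$ for its conditional distribution. A triple $(x,y,\lambda)$ is *feasible* if it has positive probability.

Let $\delta(p,q)=\frac12\|p-q\|_1$. The *strengths* of the added edges are
$$
C_{x\to\lambda}=\max\,\delta(\rho_{xy},\rho_{x'y}),\qquad
C_{x\to b}=\max\,\delta\big(\Pr(b|x,y,\lambda),\Pr(b|x',y,\lambda)\big),
$$
and symmetrically for the other two. The maxima run over feasible assignments, and an absent edge has strength zero. The *misfit* is
$$\mathrm{TVD}(M)=\delta\big(\Pr(a,b,x,y|M),F\big),$$
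and a model is *exact* if its misfit is zero.

These are the objectives of Ref. [1], halved so that they lie in $[0,1]$. There is one exception. In the network containing $y\to\lambda$ and $x\to b$, and in its mirror image, the rule of Ref. [1] averages over the receiver's own setting, because it is a grandparent of the outcome. We hold that setting fixed, as in Refs. [4, 9].

For two added edges $e,e'$, define the region
$$
R(F)=\{(s,t)\in\mathbb R_+^2:\ \text{some exact model has } C_e\le s,\ C_{e'}\le t\}.
$$
The Pareto front of the exact models consists of the minimal points of $R(F)$.

We call a closed set $K\subseteq\mathbb R_+^2$ *attainable* for $(e,e')$ if, for every compact $Z\subseteq\mathbb R_+^2\setminus K$, there are quantum data $F$ with
$$K\subseteq R(F)\qquad\text{and}\qquad R(F)\cap Z=\emptyset .$$
This is stronger than approximation in Hausdorff distance, since it also controls where the front meets the axes.

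We call $K$ *admissible* if it contains $(1,0)$ and $(0,1)$ and is closed under increasing either coordinate. Such a set is the region above an arbitrary monotone curve joining the two axes within the unit square.

## II. Classification of the fronts

**Theorem 1.** *A closed set is attainable for $(x\to\lambda,\ y\to\lambda)$ if and only if it is admissible and convex.*

**Theorem 2.** *For each of the other five pairs of edges, a closed set is attainable if and only if it is admissible.*

For the trade-off with misfit, add only the edge $x\to\lambda$. Call a model *calibrated* if its settings are uniform, as they are in the data. Let $D_F(s)$ be the infimum of the misfit over calibrated models with $C_{x\to\lambda}\le s$.

**Theorem 3.** *A function $D$ on $[0,1]$ is a uniform limit of functions $D_F$ of quantum data if and only if it is convex, nonincreasing and $1$-Lipschitz, with $D(1)=0$. The data can be chosen so that the limit is still $D$ when uncalibrated models are allowed, as they are in Ref. [1].*

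Two consequences show how far a front can be from the one observed in Ref. [1].

**Corollary.** *Let $0<\varepsilon<1/2$, and let $e,e'$ be any two of the four edges.*

1. *Some quantum data have an exact model with $C_e,C_{e'}\le\varepsilon$, although either edge alone needs strength greater than $1-\varepsilon$.*
2. *Some quantum data are explained exactly by $e$ alone with strength at most $\varepsilon$, although $e'$ alone needs strength greater than $1-\varepsilon$.*

For the first claim, take $K$ to be the smallest convex admissible set containing $(\varepsilon,\varepsilon)$. For the second, take $K=\{s/\varepsilon+t\ge1\}$. In both cases $Z$ consists of the relevant axis segments $[0,1-\varepsilon]$.

Nonconvexity already occurs in a small experiment. By Lemmas 4 and 7 below, with $k=l=3$ and $m=1$, the front of the magic square correlations for $(x\to b,\ y\to a)$ consists of exactly two points, $(\frac12,0)$ and $(0,\frac12)$. Signalling of strength less than $\frac12$ in one direction saves nothing in the other.

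Reference [1] also studies the pair $(x\to\lambda,\ a\to b)$. Its measure for $a\to b$ averages over $\lambda$, so it takes the same value in all exact models. If $\lambda$ is instead held fixed, every closed admissible set is attainable for this pair too. To see this, let Alice append $x$ to her outcome. A model using $x\to b$ is then a model using $a\to b$ with the same strengths. Conversely, absorbing Alice's local randomness into $\lambda$ turns a model using $a\to b$ into one using $x\to b$ without increasing either strength.

## III. Bell experiments with a prescribed front

All our experiments use Pauli measurements on Bell pairs, shared randomness and local classical processing. The symbol $\perp$ is an ordinary outcome, and nothing is post-selected.

### A. Magic rectangles and a hard game

Let $k,l\ge3$. In the $k\times l$ *rectangle box*, Alice chooses a row $i$ of a $k\times l$ array and receives $l$ bits of even parity. Bob chooses a column $j$ and receives $k$ bits, whose parity is odd exactly when $j=1$. The two answers agree in the cell $(i,j)$ and are uniform subject to these rules. No array obeys all the parity rules, since the rows and the columns prescribe different total parities.

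The box is quantum. The Mermin–Peres strategy [11] obeys the rules for $k=l=3$, and padding with zeros extends it to larger arrays, as in Ref. [13]. To make the answers uniform, both parties add a shared, uniformly random *even array*, meaning one whose rows and columns are all even. Any even row and even column that agree at their intersection extend to an even array, by filling in one further row and one further column. The restriction of the random array is therefore uniform over such pairs, as required.

With uniform questions, classical players win the $3\times3$ game with probability at most $8/9$. Raz's theorem [12] says that if a two-player game has classical value below one, the value of its $n$-fold parallel repetition tends to zero. Hence for every $\omega>0$ there is an *$\omega$-hard game*. It has uniform independent questions $\xi,\zeta$, a quantum strategy $P_0$ that always wins, and classical value at most $\omega$. An answer $\perp$ counts as a loss.

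### B. The shutter experiment

Fix finitely many pairs of rationals $\alpha_h,\beta_h\ge1$. Choose an even integer $N$ such that all the lengths
$$A_h=\frac{N}{2\alpha_h},\qquad B_h=\frac{N}{2\beta_h}$$
are integers. The parties share a uniform *clock* $r\in\mathbb Z_N$ and, for each $h$, one copy of the state used in $P_0$.

Alice's setting consists of an index $h$, a question $\xi$, and a *window* of $A_h$ consecutive elements of $\mathbb Z_N$. She always reports $r$. If $r$ lies in her window, she also measures copy $h$ and answers $\xi$. Otherwise she answers $\perp$. Bob does the same with his own index, a question $\zeta$, and a window whose length is $B_h$ when his index is $h$.

Appendix A shows that the region of this experiment is the intersection of the half-planes $\alpha_hs+\beta_ht\ge1$, up to a factor $1-\omega$.

### C. The corner experiments

In a *rectangle experiment* the parties share $n$ independent $k\times l$ boxes. A setting selects some of the boxes, together with one row (for Alice) or one column (for Bob) in each selected box. We use three versions, one for each partner of the edge $x\to b$. In each version, all selections of the stated size are available.

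| Version | Partner edge | Alice selects | Bob selects | Number of boxes |
|---|---|---|---|---|
| (a) | $y\to a$ | $m$ boxes | $m$ boxes | $n=2m-1$ |
| (b) | $x\to\lambda$ | all boxes | $m$ boxes | $n$ large |
| (c) | $y\to\lambda$ | $m$ boxes | all boxes | $n$ large |

Appendix B shows that in each version the edge $x\to b$ has a sharp threshold at
$$\theta(k,m)=1-\Big(1-\frac1{k-1}\Big)^m .$$
At this strength it explains the data alone, and below it the edge is essentially useless. The regions are thus L-shaped, and their intersections approximate every closed admissible set.

### D. The masked experiment

Fix numbers $1\ge g_1\ge\dots\ge g_L\ge0$. The parties share the state used in $P_0$ and a *flag* $(q,\sigma)$, which both report. Here $q$ is uniform in $\{1,\dots,L\}$, and $\sigma$ consists of $n$ bits that, given $q$, independently equal $1$ with probability $g_q$.

Alice's setting is a question $\xi$, which she answers. Bob's setting is a pair $(j,\zeta)$ with $1\le j\le n$. He answers $\zeta$ if $\sigma_j=1$, and answers $\perp$ otherwise. Appendix C shows that the numbers $-g_q$ become the slopes of the front.

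### E. Earlier work and borrowed ideas

The strengths $2C_{x\to\lambda}$ and $2C_{y\to\lambda}$ are Hall's one-sided degrees of measurement dependence [4]. The closest result to Theorem 1 is the tight bound of Friedman *et al.* [5] on the Clauser–Horne–Shimony–Holt value, which in our units reads
$$S\le2+2\big(s+t+\min(s,t)\big).$$
There, dividing the dependence between the parties lowers its total by a factor of at most $3/2$. By the Corollary, this factor is unbounded in general.

The closest result to Theorem 2 is due to Vieira, Ramanathan and Cabello [9]. Using parallel copies of Hardy's paradox, they show that the two signalling strengths must satisfy $s+t-st\ge p$, with $p$ arbitrarily close to one. This gives the smallest admissible set for the pair $(x\to b,\ y\to a)$. Like them, we use parallel copies and the fact that a zero probability in the data binds every value of $\lambda$. To obtain other shapes we also need matching models at intermediate strengths, and a way to intersect regions.

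The equivalence proved by Blasiak *et al.* [10] counts how often an assumption fails. The Corollary shows that it has no analogue for how strongly the assumption fails.

Lemma 5 uses Hall's observation that incomplete signalling cannot change a deterministic outcome [14]. Summing along a chain of settings, as in Lemma 3, is familiar from chained Bell inequalities [15]. Lemma 7 uses a counting bound of Karpovsky and Milman [16].

## IV. Discussion

The flat fronts of Ref. [1] reflect the particular data studied there. Across quantum experiments, the only law of exchange between the two kinds of measurement dependence is convexity, and even convexity fails once a signalling edge is involved. The endpoints of a front therefore say little about its interior. For signalling networks, minimizing weighted sums of the objectives can miss the whole interior.

The classification has limits. It describes fronts to arbitrary accuracy, and the numbers of settings and outcomes grow with that accuracy. Theorems 1 and 2 concern exact models, and we have not estimated their tolerance to noise. We claim the necessary conditions of Theorem 3 only for calibrated models. Finally, we have not classified the trade-off between misfit and signalling, or fronts with three or more objectives, where further laws may appear.

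## Appendix A: Necessary conditions and derivation of Theorem 1

We begin with a standard construction. Let $P$ be non-signalling. An *A-table for $x$* is obtained by drawing $a$ from $P(a|x)$ and then, independently for each $y$, drawing $b_y$ from $P(b|x,y,a)$. The pair $(a,b_y)$ has distribution $P(a,b|x,y)$, and $b_y$ alone has Bob's correct marginal whichever $x$ was used. A *B-table for $y$* is defined symmetrically.

**Lemma 1.** *The conditions in Theorems 1–3 are necessary.*

*Proof.* Taking $\lambda$ to be an A-table for the actual $x$ gives an exact model that uses only $x\to\lambda$. For an exact model that uses only $x\to b$, let $\lambda$ list an outcome $a_x\sim P(a|x)$ for every $x$, and let Bob respond with $P(b|x,y,a_x)$. By symmetry, every $R(F)$ is admissible.

Two calibrated models without signalling can be mixed by including an independent coin in $\lambda$. The strengths and the misfit of the mixture are at most the corresponding averages. Thus $R(F)$ is convex for $(x\to\lambda,\ y\to\lambda)$, and $D_F$ is convex. An attainable set is an intersection of regions $R(F)$, as one sees by taking $Z$ to be a single point, so it inherits their properties.

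The function $D_F$ is nonincreasing by definition, and $D_F(1)=0$ by the first paragraph. Given a calibrated model of strength at most $s$, and $0\le s'<s$, replace $\rho_x$ by
$$\frac{s'}s\rho_x+\Big(1-\frac{s'}s\Big)\rho_{x_0}$$
for a fixed $x_0$. The strength becomes at most $s'$, and the misfit grows by at most $s-s'$. Hence $D_F$ is $1$-Lipschitz. All four properties pass to uniform limits. ∎

The next two lemmas concern the shutter experiment and the edges $(x\to\lambda,\ y\to\lambda)$.

**Lemma 2.** *If $s,t\ge0$ and $\alpha_hs+\beta_ht\ge1$ for every $h$, then $(s,t)\in R(F)$.*

*Proof.* Put $p_h=\min(1,\alpha_hs)$, so that $1-p_h\le\beta_ht$. The hidden variable contains the clock $r$ and, independently for each $h$, a mode and a table for $P_0$. The mode is A with probability $p_h$ and B otherwise.

In mode A the table is an A-table. It is drawn for Alice's actual question if her index is $h$ and her window contains $r$, and for a fixed default question otherwise. Mode B is symmetric. Each party reports $r$ and, if $r$ lies in their window, reads their answer from the table with their index.

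If both parties read the same table, their answers have distribution $P_0$. In all other cases the answers are independent given $r$ and have the correct marginals. The model is therefore exact.

Now change Alice's setting from one with index $h$ and window $U$ to one with index $h'$ and window $U'$. The clock and the modes are independent of the settings. Given them, the distribution of the tables can change only if $r\in U$ and $h$ has mode A, or $r\in U'$ and $h'$ has mode A. This has probability at most
$$\frac{p_h}{2\alpha_h}+\frac{p_{h'}}{2\alpha_{h'}}\le s .$$
The same calculation gives $C_{y\to\lambda}\le t$. ∎

For the converse, we slide both windows repeatedly around the clock and measure how far the distribution of $\lambda$ has to travel.

**Lemma 3.** *If $(s,t)\in R(F)$, then $\alpha_hs+\beta_ht\ge1-\omega$ for every $h$.*

*Proof.* Restrict both parties to index $h$, and drop this index from the notation. We may assume that the responses are deterministic. Indeed, appending to $\lambda$ a sampled response for every setting applies a setting-independent channel to $\lambda$, which cannot increase the strengths.

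Let $\rho^r_{xy}$ be $\rho_{xy}$ conditioned on the reported clock being $r$, an event of probability $1/N$. The two reports agree on the support of $\rho_{xy}$. We may therefore describe this event using Bob's report, which does not involve $x$. This gives
$$\frac1N\sum_r\delta(\rho^r_{xy},\rho^r_{x'y})=\delta(\rho_{xy},\rho_{x'y})\le s. \tag{A1}$$
Using Alice's report gives the corresponding bound $t$ for a change of $y$.

For Alice, divide the nonnegative integers into consecutive blocks of length $A$. For Bob, divide them into blocks of length $B$. Give every block an independent uniform question. At *time* $\tau$, each party uses the block containing $\tau$, reduced modulo $N$, as their window, together with that block's question. Write $\rho^r_\tau$ for the resulting distribution.

Let $\tau\equiv r\pmod N$ and $|\tau'-\tau|=N/2$. We claim that
$$\mathbb E\,\delta(\rho^r_\tau,\rho^r_{\tau'})\ge1-\omega, \tag{A2}$$
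where the expectation is over the questions. Let $W$ be the set of $\lambda$ whose answers to the settings at time $\tau$ win the game. Both windows at time $\tau$ contain $r$, so $\rho^r_\tau(W)=1$. Since $A,B\le N/2$, both parties are in different blocks at time $\tau'$. Hence $\rho^r_{\tau'}$ is independent of the questions at time $\tau$. With the windows fixed, each $\lambda$ is a classical strategy for those questions, so $\mathbb E\,\rho^r_{\tau'}(W)\le\omega$. This proves (A2).

Follow the settings from time $0$ to time $TN$, changing one party's setting at a time when both change together. Alice's setting changes at most $TN/A=2\alpha T$ times, and Bob's at most $2\beta T$ times. Let $\Delta_r$ be the sum of the distances between successive distributions $\rho^r$ along this path. By (A1) and its counterpart for Bob,
$$\frac1N\sum_r\Delta_r\le2T(\alpha s+\beta t).$$

For each $r\in\{0,\dots,N-1\}$, the path passes through the times $r+iN/2$ with $0\le i\le2T-2$. Every consecutive pair of these times satisfies (A2). The triangle inequality then gives
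$$\mathbb E\,\Delta_r\ge(2T-2)(1-\omega).$$
Comparing the last two displays and letting $T\to\infty$ proves the lemma. ∎

*Proof of Theorem 1.* Necessity is Lemma 1. Let $K$ be closed, admissible and convex, and let $Z$ be compact and disjoint from $K$. If $Z$ is empty, any local data will do.

Otherwise, each point of $Z$ is strictly separated from $K$ by a line. Since $K$ is closed under increasing coordinates, the coefficients of this line are nonnegative. We can normalize them so that $\alpha s+\beta t\ge1$ on $K$, while $\alpha s+\beta t<1$ at the given point. The points $(1,0)$ and $(0,1)$ force $\alpha,\beta\ge1$. Increasing both coefficients slightly makes them rational and preserves these inequalities.

By compactness, there are finitely many such pairs and an $\omega>0$ with
$$\min_h(\alpha_hs+\beta_ht)<1-\omega\quad\text{on } Z .$$
For the corresponding shutter experiment, Lemma 2 gives $K\subseteq R(F)$, and Lemma 3 gives $R(F)\cap Z=\emptyset$. ∎

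## Appendix B: Derivation of Theorem 2

We first construct the signalling models.

**Lemma 4.** *Suppose that one of the parties in a rectangle experiment never selects more than $m$ boxes. Then there is an exact model using only $x\to b$, with strength at most $\theta(k,m)$. There is also one using only $y\to a$, with strength at most $\theta(l,m)$.*

*Proof.* Let $\lambda$ contain an independent uniform even array for each box. Alice reads off her rows. Bob reads off his columns, except that in every box where he selects column $1$, he flips one entry. He chooses this entry uniformly and independently, avoiding Alice's row if she selected that box. The answers obey the rules, and the random arrays make them uniform. The model is therefore exact.

Fix $y$ and $\lambda$. The list of flipped positions is uniform on a product set $S_x$. If $|S_x|\ge|S_{x'}|$, the distance between the two uniform distributions is $|S_x\setminus S_{x'}|/|S_x|$. Membership of $S_{x'}$ imposes a condition in at most $m$ boxes. In each of them, it excludes at most one of at least $k-1$ equally likely positions. The distance is therefore at most $\theta(k,m)$.

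For the second model, add $1$ to the cell $(1,1)$ of each array. The columns are now correct, and Alice repairs row $1$ in the same way. ∎

For the lower bounds, consider an exact model on one of the networks of Theorem 2, with $C_{x\to b}<1$ and $C_{y\to a}<1$. Fix a value $\lambda$ of positive probability. At most one edge enters $\lambda$, so the settings feasible with it form a product set $X_\lambda\times Y_\lambda$.

**Lemma 5.** *Suppose that on a nonempty product set $X'\times Y'\subseteq X_\lambda\times Y_\lambda$, both parties report some quantity, and that their reports always agree in the data. Then, given $\lambda$, both report one fixed value with certainty throughout $X'\times Y'$.*

*Proof.* Given $(x,y,\lambda)$, the reports are independent and equal, so they are deterministic. If their common value changed with $x$, Bob's report would give $C_{x\to b}=1$. If it changed with $y$, Alice's report would give $C_{y\to a}=1$. ∎

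In a rectangle experiment, Lemma 5 assigns a bit to every cell whose row is selected by some $x\in X_\lambda$ and whose column is selected by some $y\in Y_\lambda$. Call this partial assignment $f$. A row or column is *wrong* if $f$ is defined on all of it and violates its parity rule.

**Lemma 6.** *Suppose that some $y\in Y_\lambda$ selects wrong columns in $m$ boxes, and that every choice of rows in these boxes is made by some $x\in X_\lambda$. Then $C_{x\to b}\ge\theta(k,m)$.*

*Proof.* Fix such an $x$, with rows $i_1,\dots,i_m$. Every possible answer $b$ at $(x,y,\lambda)$ has the correct parities and agrees with $f$ in these rows. In the $p$-th box, it must therefore disagree with $f$ in some row other than $i_p$.

Choose rows $i'_p\ne i_p$ uniformly and independently, and let $x'\in X_\lambda$ select them. Let $E$ be the set of answers that agree with $f$ in all these new rows. Each possible answer at $(x,y,\lambda)$ lies in $E$ with probability at most $(1-\frac1{k-1})^m$. Hence, for some choice of the new rows,
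$$\Pr(E|x,y,\lambda)\le1-\theta(k,m),\qquad\Pr(E|x',y,\lambda)=1 .$$
The two responses are therefore at distance at least $\theta(k,m)$. ∎

Say that $X\subseteq\{1,\dots,k\}^n$ *shatters* a set of coordinates if its projection onto those coordinates is surjective. The bound of Ref. [16] states that if $X$ shatters no set of $m$ coordinates, then
$$\frac{|X|}{k^n}\le\eta_k:=\Pr[\mathrm{Bin}(n,1/k)<m]. \tag{B1}$$
For completeness, we recall the induction. Let $X_1$ consist of the prefixes of length $n-1$ having at least one extension in $X$, and let $X_2$ consist of those having all $k$ extensions. Then $|X|\le(k-1)|X_1|+|X_2|$. The set $X_1$ shatters no $m$ coordinates, and $X_2$ shatters no $m-1$. This is the recursion for the binomial tail, and the cases $m=0$ and $n=0$ are immediate. Note that $\eta_k\to0$ as $n\to\infty$ with $k$ and $m$ fixed.

**Lemma 7.** *Consider an exact model of a corner experiment that uses $x\to b$ and the partner edge. If $C_{x\to b}<\theta(k,m)$, then*

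- *in version (a), $C_{y\to a}\ge\theta(l,m)$;*
- *in version (b), $C_{x\to\lambda}\ge1-\eta_k$;*
- *in version (c), $C_{y\to\lambda}\ge1-\eta_l$.*

*Proof.* In version (a) we may assume $C_{y\to a}<1$. All settings are feasible with $\lambda$, so $f$ is defined everywhere, and each box has a wrong row or a wrong column. By Lemma 6, at most $m-1$ boxes have a wrong column. At least $m$ of the $2m-1$ boxes therefore have a wrong row. Lemma 6 with the parties exchanged gives the claim.

In version (b), suppose that $X_\lambda$ shatters $m$ boxes. Then $f$ is defined on all their cells. Alice's response does not depend on $y$, so each of her rows in these boxes coincides with the corresponding row of $f$. Thus no row is wrong, and each of the $m$ boxes has a wrong column. This contradicts Lemma 6. By (B1), every $\lambda$ is feasible with at most a fraction $\eta_k$ of Alice's settings. For fixed $x$ and uniform $x'$, it follows that
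$$\mathbb E\,\delta(\rho_x,\rho_{x'})\ge\mathbb E\,\rho_x\{\lambda:\rho_{x'}(\lambda)=0\}\ge1-\eta_k . \tag{B2}$$

In version (c), each box has a column that is either wrong or never selected by $Y_\lambda$. Indeed, if all its columns are selected, then $f$ is defined on the whole box, and no row is wrong for the same reason as in (b). Mark one such column in each box. By Lemma 6, every $y\in Y_\lambda$ selects fewer than $m$ marked columns. Hence $Y_\lambda$ contains at most a fraction $\eta_l$ of Bob's settings, and the argument of (B2) applies. ∎

*Proof of Theorem 2.* Necessity is Lemma 1. By exchanging the parties, we may assume that one edge is $x\to b$. Write points as $(u,c)$, where $c$ bounds the strength of $x\to b$ and $u$ bounds that of its partner. Let $K$ be closed and admissible, and let $Z$ be nonempty, compact and disjoint from $K$. Then $Z\subseteq[0,1)^2$.

If $m\to\infty$ with $m/k\to\nu>0$, then $\theta(k,m)\to1-e^{-\nu}$. The pairs $(\theta(l,m),\theta(k,m))$ are therefore dense in $[0,1]^2$. Since $K$ is closed, every point of $Z$ lies strictly below such a pair that is itself outside $K$. By compactness, finitely many sets
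$$[0,u_h)\times[0,c_h),\qquad (u_h,c_h)=\big(\theta(l_h,m_h),\theta(k_h,m_h)\big)\notin K,$$
cover $Z$. For some $\eta>0$, they still cover $Z$ after each $u_h$ is replaced by $(1-\eta)u_h$. Because $K$ is closed under increasing coordinates,
$$(u,c)\in K\quad\Longrightarrow\quad u\ge u_h\ \text{ or }\ c\ge c_h,\quad\text{for every }h. \tag{B3}$$

For each $h$, take a separate corner experiment of the appropriate version, with parameters $k_h,l_h,m_h$. In versions (b) and (c), use enough boxes that $\eta_{k_h},\eta_{l_h}\le\eta$. A setting of the combined experiment is an index $h$ together with a setting of experiment $h$. A party is regarded as selecting no boxes in the other experiments, which Lemma 4 permits.

*Partner $y\to a$.* Let $(u,c)\in K$. By (B3), for each $h$ one of the two models of Lemma 4 has strengths at most $(u,c)$. Run these models independently. Each outcome is produced by just one of them, so the combined model also has strengths at most $(u,c)$. Thus $K\subseteq R(F)$. Restricting both parties to index $h$ and applying Lemma 7(a) shows that $R(F)$ avoids $[0,u_h)\times[0,c_h)$. Hence $R(F)\cap Z=\emptyset$.

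*Partner $x\to\lambda$ or $y\to\lambda$.* We add a flag to the experiment. Draw $z$ uniformly from $[0,1)$ and give both parties the set $H=\{h:z<u_h\}$. Both report $H$. Each uses the boxes if their own index lies in $H$, and answers $\perp$ otherwise.

Let $(u,c)\in K$. Let $u^*$ be the largest $u_h$ not exceeding $u$, or zero if there is none. The event $z<u^*$ is determined by $H$, which we include in $\lambda$. On this event, let $\lambda$ also contain a table for the correlation conditioned on $H$. It is an A-table for the actual $x$ or a B-table for the actual $y$, according to the partner edge. No signalling is needed on this event.

Off this event, every $h\in H$ has $u_h>u$, and hence $c\ge c_h$ by (B3). We then use the $x\to b$ models of Lemma 4. The resulting model is exact, with partner strength at most $u^*\le u$ and signalling strength at most $c$. Thus $K\subseteq R(F)$.

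Conversely, take an exact model with $C_{x\to b}<c_h$, and restrict both parties to index $h$. By Lemma 5, $H$ is a function of $\lambda$. The values of $\lambda$ with $h\in H$ have total probability $u_h$ under all these settings. Conditioning on them gives an exact model of corner experiment $h$ without increasing the signalling strength. By Lemma 7, the partner edge has strength at least $1-\eta$ in the conditioned model. Its strength in the original model is therefore at least $(1-\eta)u_h$. Hence $R(F)\cap Z=\emptyset$. ∎

## Appendix C: Derivation of Theorem 3

Let $D$ satisfy the conditions of the theorem. For an integer $L\ge1$, put
$$g_q=L\Big[D\Big(\frac{q-1}L\Big)-D\Big(\frac qL\Big)\Big],\qquad g(z)=g_{\lceil Lz\rceil},\qquad D_L(s)=\int_s^1g(z)\,dz .$$
Then $1\ge g_1\ge\dots\ge g_L\ge0$. The function $D_L$ is the piecewise linear interpolant of $D$, so $D\le D_L\le D+1/L$. Let $F$ be the data of the masked experiment with these $g_q$, with $n=L^4$, and with $\omega=L^{-3}$.

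**Lemma 8.** *For each $s\in[0,1]$, some calibrated model has strength at most $s$ and misfit at most $D_L(s)$.*

*Proof.* Draw $z$ uniformly from $(0,1]$, put $q=\lceil Lz\rceil$, and draw $\sigma$ as in the experiment. The hidden variable contains the flag and records whether $z\le s$. If $z\le s$, it also contains an A-table of $P_0$ for Alice's actual question. Otherwise it contains independent answers to all questions of both parties, drawn from the marginals of $P_0$. The parties read off their answers, with Bob answering $\perp$ when $\sigma_j=0$.

The strength is at most $s$. For each pair of settings, the model can be coupled to the data so that they differ only when $z>s$ and $\sigma_j=1$. This event has probability $D_L(s)$. ∎

**Lemma 9.** *Every model of strength at most $s$, calibrated or not, has misfit at least $D_L(s)-5/L$.*

*Proof.* We construct a function $\varphi(a,b,x,y)$ with values in $[0,1]$ and use the bound
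$$\mathrm{TVD}(M)\ge\mathbb E_F\varphi-\mathbb E_M\varphi .$$

Call a setting *light* if its probability in the model is at most $L$ times its uniform probability. At most a fraction $1/L$ of each party's settings fail to be light.

Let $p_j$ be the model's probability that Bob's setting is light and has first component $j$. Then $p_j\le L/n$ and $\sum_jp_j\le1$. Call a flag $(q,\sigma)$ *regular* if
$$\sum_jp_j\sigma_j\le g_q+1/L .$$
In the data, given $q$, this sum has mean at most $g_q$ and variance at most $L/n$. By Chebyshev's inequality, the flag is irregular with probability at most $L^3/n=1/L$.

Choose $q_0$ with $(q_0-1)/L\le s\le q_0/L$, and put $\gamma=g_{q_0}$. Let $w_q=\min(1,\gamma/g_q)$, with $w_q=1$ if $g_q=0$. Set $\varphi=w_q$ when all of the following hold, and $\varphi=0$ otherwise:

- both settings are light;
- both parties report the same regular flag $(q,\sigma)$;
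- $\sigma_j=1$, and the answers win the game.

In the data, the game is won whenever $\sigma_j=1$. Since $g$ is nonincreasing,
$$\mathbb E_F\varphi\ge\int_0^1\min(g(z),\gamma)\,dz-\frac3L=s\gamma+D_L(s)-\frac3L . \tag{C1}$$

For the model, fix a feasible setting $x_0$. For every feasible $x$ we have
$$\rho_x\le\rho_{x_0}+(\rho_x-\rho_{x_0})_+ ,$$
and the second term has total mass at most $s$. We bound the contributions of the two terms to $\mathbb E_M\varphi$ separately.

With $\lambda$ drawn from $\rho_{x_0}$, the responses form a classical strategy for each $j$. A pair of light settings has at most $L^2$ times its uniform probability. The first term therefore contributes at most $L^2\omega=1/L$.

For the second term, fix $x$, $\lambda$ and Alice's outcome. Bob's setting is independent of all three. If Alice's flag is irregular, then $\varphi=0$. If it is a regular flag $(q,\sigma)$, the conditional mean of $\varphi$ is at most
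$$w_q\sum_jp_j\sigma_j\le\gamma+1/L .$$
Adding the two contributions gives $\mathbb E_M\varphi\le s\gamma+2/L$. Subtracting this from (C1) proves the lemma. ∎

*Proof of Theorem 3.* Necessity is Lemma 1. By Lemmas 8 and 9, the least misfit at strength $s$ lies between $D(s)-5/L$ and $D(s)+1/L$ for every $s\in[0,1]$. This holds whether or not uncalibrated models are allowed. Letting $L\to\infty$ completes the proof. ∎
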